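# Sharp dependence on the degree ratio in the eigenvector bound for linear ICA in Wasserstein space

Claude

*Autonomous unpublished manuscript*

**Abstract** Spectral independent component analysis (ICA) in Wasserstein space rests on a comparison between the eigenvectors of two Gaussian-kernel graph Laplacians. For almost isometric data, Li, Moosmüller and Wang bounded the angle between these eigenvectors by a quantity that grows like $r_D^{3/2}$, where $r_D$ is the ratio of the largest to the smallest degree. We determine the best exponent when the dimension $n\ge2$, the eigenvector index $j\ge 2$ and a lower bound on the eigenvalue gap are allowed to enter the constant. Under the condition $\lambda_j\le\rho\lambda_{j+1}$, with $0<\rho<1$, it equals $\max\{0,\frac12-\sqrt{1-\rho}\}$. The degree ratio can therefore be removed exactly when $\rho\le 3/4$. The lower bound uses Gaussian measures whose means have independent components. The instability already occurs for one uniform and one truncated exponential source.

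## 1 Introduction

Linear ICA seeks independent sources in data that have been mixed by an unknown matrix. Singer [14] showed that the sources can be read off from eigenvectors of a normalized graph Laplacian. Li, Moosmüller and Wang [12] carried this method over to data consisting of probability measures, by using Wasserstein distances in the kernel.

Their main theorem assumes that squared Wasserstein distances differ from squared distances between the source vectors by at most $\eta$. For small $\eta/h$, it bounds the angle between the $j$-th eigenvectors of the Wasserstein and Euclidean Laplacians by a multiple of $(\eta/h)\,r_D^{3/2}/\delta_j$. Here $h$ is the bandwidth, $\delta_j$ is the eigenvalue gap and $r_D$ is the degree ratio. They found this bound pessimistic in experiments and left its improvement open [12, Remark 3]. The factor $r_D$ matters in ICA because it is large whenever a source has tails. A Davis–Kahan argument [17] in the degree-weighted inner product lowers the exponent to $1/2$, and we regard this as the known baseline.

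Other stability results address different aspects of the problem. Relative perturbation theory [2] improves the dependence on the gap. Divol [10] proves spectral stability for measures satisfying doubling and Poincaré conditions. Ageev and Aizenbud [1] treat noisy samples from densities bounded above and below. Berry and Harlim [3] observed that error estimates for fixed-bandwidth kernels deteriorate where the density is small. To our knowledge, the optimal dependence on $r_D$ has not been determined before.

This paper makes two contributions. Put
$$\gamma(\rho)=\max\Big\{0,\ \tfrac12-\sqrt{1-\rho}\Big\},\qquad 0<\rho<1 .$$
First, for arbitrary points in $\mathbb R^n$ with $\delta_j\ge\delta$ and $\lambda_j\le\rho\lambda_{j+1}$, we bound the sine of the angle by $C(n,j,\rho,\delta)(\eta/h)\,r_D^{\gamma(\rho)}$. Second, we show within the Gaussian model of [12] that no smaller nonnegative exponent is possible for $n\ge2$. For a uniform and an exponential source, at any sufficiently small fixed bandwidth, an arbitrarily small fixed distortion makes the two large-sample eigenvectors asymptotically orthogonal as the outlier cutoff is raised. The eigenvalue gaps stay bounded below throughout. We also show that the exponent $1/2$ cannot be lowered if the constant must be independent of $n$.

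The quantity $\sqrt{1-\rho}$ is familiar from $L^q$ spectral theory. On finite-volume hyperbolic manifolds, an eigenfunction whose eigenvalue is $\rho$ times the bottom of the continuous spectrum lies in $L^q$ for $q<2/(1-\sqrt{1-\rho})$, see [8] and [11, Theorem 4.1]. Our upper bound uses the same mechanism, through an inequality of Stroock–Varopoulos type [15]. The new step is a resolvent estimate that is uniform over all point configurations, in which the Euclidean norm corresponds to $q=4$. Its proof also borrows ideas of Persson [13], Combes and Thomas [7], and Carleman [5].

Section 2 recalls the setting. Section 3 contains the upper bound, and Section 4 the examples showing its optimality. The resolvent estimate and the auxiliary lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 The Euclidean and Wasserstein graph Laplacians

Let $\Omega\subseteq\mathbb R^n$, and let $\mathcal E$ map $\Omega$ to probability measures on $\mathbb R^n$ with finite second moments. As in [12], we assume
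$$\big|W_2^2(\mathcal E(\omega),\mathcal E(\omega'))-|\omega-\omega'|^2\big|\le\eta\qquad(\omega,\omega'\in\Omega).\tag{1}$$
Given $\omega_1,\dots,\omega_N\in\Omega$ and an orthogonal matrix $A$, the observations are $\beta_i=A_\sharp\mathcal E(\omega_i)$. Define
$$W_{ik}=e^{-|\omega_i-\omega_k|^2/2h},\qquad \tilde W_{ik}=e^{-W_2^2(\beta_i,\beta_k)/2h}.$$
Let $d_i=\sum_kW_{ik}$, $D=\operatorname{diag}(d_i)$, $P=D^{-1}W$ and $L=I-P$. The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le1$, with eigenvectors $\phi_k$. We write
$$\mu_k=1-\lambda_k,\qquad \delta_j=\min\{\lambda_j-\lambda_{j-1},\lambda_{j+1}-\lambda_j\},\qquad r_D=\frac{\max_i d_i}{\min_i d_i}.$$
A tilde marks the corresponding objects for $\tilde W$.

Angles are Euclidean angles between lines, so they lie in $[0,\pi/2]$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Inequalities and absolute values of matrices are entrywise. We use the similar matrices
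$$K_s=D^{-1/2-s}WD^{-1/2+s},\qquad 0\le s\le\tfrac12 .$$
Thus $K_{1/2}=P$, while $K_0$ is symmetric, positive semidefinite and of norm one.

Set $\varepsilon=\eta/2h$. Orthogonal maps preserve $W_2$, so (1) gives $e^{-\varepsilon}W\le\tilde W\le e^{\varepsilon}W$. Hence
$$|\tilde P-P|\le(e^{2\varepsilon}-1)P,\qquad|\tilde\mu_k-\mu_k|\le e^{2\varepsilon}-1.\tag{2}$$
The second bound follows from $|\tilde K_0-K_0|\le(e^{2\varepsilon}-1)K_0$ and Weyl's inequality.

All our examples belong to the Gaussian family of [12, Example 4]. For $\xi:\Omega\to[0,1]$, let
$$\mathcal E(\omega)=\mathcal N\Big(\omega,\ \big(1+\sqrt{\eta/n}\,\xi(\omega)\big)^2I\Big).\tag{3}$$
By [12, Lemma 3], $W_2^2(\mathcal E(\omega),\mathcal E(\omega'))=|\omega-\omega'|^2+\eta(\xi(\omega)-\xi(\omega'))^2$. So (1) holds, and each weight is multiplied by $e^{-\varepsilon(\xi(\omega)-\xi(\omega'))^2}$.

### 2.2 Limit operators

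Let $\nu$ be a finite measure on a compact metric space, and let $k$ be a continuous, symmetric, strictly positive kernel. Put
$$D(\omega)=\int k(\omega,\omega')\,d\nu(\omega'),\qquad \mathcal Pu(\omega)=\frac1{D(\omega)}\int k(\omega,\omega')u(\omega')\,d\nu(\omega').$$
The operator $\mathcal P$ is compact and self-adjoint on $L^2(\pi)$, where $d\pi=D\,d\nu$. The eigenvalue bound in (2) holds for such operators by the same proof.

We use the consistency theorem of von Luxburg, Belkin and Bousquet [16, Theorem 15 and its proof], in its random-walk form. For i.i.d. samples from normalized $\nu$, the following hold almost surely as $N\to\infty$:

- The rescaled degrees converge uniformly to $D$.
- If the $k$-th largest eigenvalue of $\mathcal P$ is positive, the $k$-th largest sample eigenvalue converges to it.
- If that eigenvalue is also simple, the suitably scaled sample eigenvectors converge to its eigenfunction, uniformly over the sample points.

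In particular, angles between such eigenvectors converge to angles in $L^2(\nu)$.

For a positive continuous density $p$ on a compact interval $J$, let $0=\Lambda_1<\Lambda_2<\cdots$ be the Neumann eigenvalues of $u\mapsto-p^{-2}(p^2u')'$. This is the one-dimensional Fokker–Planck operator of [14].

## 3 The degree ratio in the almost isometric setting

**Theorem 1** *Let $n\ge1$, $j\ge2$, $0<\rho<1$ and $0<\delta\le 1$. There is a constant $C=C(n,j,\rho,\delta)$ with the following property. Let $N>j$, $h>0$ and $\omega_1,\dots,\omega_N\in\Omega\subseteq\mathbb R^n$ be arbitrary, and assume (1). If*
$$\delta_j\ge\delta\qquad\text{and}\qquad\lambda_j\le\rho\,\lambda_{j+1},$$
*then*
$$\sin\angle(\phi_j,\tilde\phi_j)\le C\,\frac\eta h\,r_D^{\gamma(\rho)}.\tag{4}$$

*Proof* Let $\gamma=\gamma(\rho)$ and $s=\frac12-\gamma$. Then $0<s\le\frac12$ and $\rho\le1-s^2$. Define a continuous function on $[0,1]$ by
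$$F_s(m)=m\cosh\big(s\operatorname{arcosh}(1/m)\big),\qquad F_s(0)=0.\tag{5}$$
Since $\cosh(st)-1<s^2(\cosh t-1)$ for $t>0$, we have $F_s(m)<m+s^2(1-m)$ on $[0,1)$. On the other hand, the hypotheses give
$$\mu_j\ge\mu_{j+1}+s^2(1-\mu_{j+1}),\qquad 0\le\mu_{j+1}\le1-\delta .$$
By compactness, there is $\kappa=\kappa(\rho,\delta)\in(0,\delta/2]$ with $\mu_j\ge F_s(\mu_{j+1})+2\kappa$. Proposition 1 in the Appendix now shows that $\|(z-K_s)^{-1}\|\le C$ on the circle $|z-\mu_j|=\kappa$.

If $e^{2\varepsilon}-1>\kappa/2$, then (4) holds after enlarging $C$. Otherwise $|\tilde\mu_j-\mu_j|\le\kappa/2$ by (2). Write $K_s=\sum_k\mu_k\Pi_k$ with rank-one spectral projections $\Pi_k$. The matrix
$$R=\sum_{k\ne j}\frac{\Pi_k}{\tilde\mu_j-\mu_k}=\frac1{2\pi i}\oint_{|z-\mu_j|=\kappa}\frac{(z-K_s)^{-1}}{z-\tilde\mu_j}\,dz$$
satisfies $\|R\|\le C$ and $R(\tilde\mu_j-K_s)=I-\Pi_j$.

Put $y=D^\gamma\tilde\phi_j$. Since $K_s=D^\gamma PD^{-\gamma}$,
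$$(\tilde\mu_j-K_s)y=D^\gamma(\tilde P-P)D^{-\gamma}y.$$
By (2) and Lemma 1, this vector has norm at most $C\varepsilon\|y\|$. Moreover, $\Pi_jy=tD^\gamma\phi_j$ for some real $t$. Applying $R$ gives
$$\|D^\gamma(\tilde\phi_j-t\phi_j)\|\le C\varepsilon\|D^\gamma\tilde\phi_j\|.$$
Removing the weights costs a factor $r_D^\gamma$, which proves (4). □

**Remark 1** With $s=0$ and $\kappa=\delta_j/2$, the resolvent bound follows from symmetry. The same argument then gives the baseline
$$\sin\angle(\phi_j,\tilde\phi_j)\le C\,\frac{\eta}{h\,\delta_j}\,r_D^{1/2}\tag{6}$$
with an absolute constant.

**Remark 2** The experiments in [12] use a uniform and a Gaussian source. The first four Fokker–Planck eigenvalues of this pair are $0$, $\pi^2/12$, $2$ and $2+\pi^2/12$. The ratios relevant to the second and third eigenvectors are about $0.41$ and $0.71$. Both limiting ratios lie in the range where (4) does not involve $r_D$.

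## 4 Examples and lower bounds

### 4.1 An exponential source

Let $S_1$ have mean zero, variance one and a positive continuous density $p$ on a compact interval $J$. Let $S_2=Y-1$, where $Y$ is standard exponential and independent of $S_1$. Outliers are filtered out in [12, 14]. We do so by conditioning on $Y\le T$, which preserves independence.

**Theorem 2** *Assume $\frac34<\Lambda_2<1<\Lambda_3$. Let $\Lambda_2<\rho<1$ and $0<\gamma<\gamma(\Lambda_2)$. For every sufficiently small $h>0$, there are constants $c,\delta,\eta_0,T_0>0$ and a continuous, compactly supported $\xi:J\times[-1,\infty)\to[0,1]$ with the following property.*

*Fix $0<\eta\le\eta_0$ and $T\ge T_0$. Define $\mathcal E$ by (3) with $n=2$, and let the $\omega_i$ be i.i.d. copies of $(S_1,S_2)$ conditioned on $Y\le T$. Then almost surely, for all large $N$, the eigenvalue $\tilde\lambda_2$ is simple,*
$$\delta_2\ge\delta,\qquad\lambda_2\le\rho\lambda_3,\qquad ce^T\le r_D\le c^{-1}e^T,$$
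*and*
$$\tan\angle(\phi_2,\tilde\phi_2)\ge c\,\frac\eta h\,r_D^{\gamma}.\tag{7}$$

*Proof* By Section 2.2, it suffices to prove the corresponding statements for the limit operators, with strict inequality in the eigenvalue ratio. We will test the perturbed eigenvalue equation against an exponential. This transfers a local perturbation to the far end of the tail.

*Step 1: the unperturbed operator.* Put $a=\sqrt h\le\frac1{10}$ and $\ell=T/a\ge3$. Use the coordinates $\omega=(\sigma,x)=(S_1,Y/a)\in J\times[0,\ell]$, and let $\varphi$ be the standard normal density. Up to constant factors,
$$d\nu=p(\sigma)e^{-ax}\,d\sigma\,dx,\qquad k(\omega,\omega')=e^{-(\sigma-\sigma')^2/2h}\varphi(x-x').$$
Thus $\mathcal P=\mathcal P_1\otimes\mathcal P_2$, both factors are positive semidefinite, and $\pi$ is a product measure.

Let $G(x)=\int_0^\ell\varphi(x-y)\,dy$, which lies in $[0.4,1]$ on $[-a,\ell]$. Completing the square shows that $\mathcal P_2$ has transition density $\varphi(x-a-x')/G(x-a)$, and that
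$$\mathcal P_2e^{(a+t)x}=e^{(t^2-a^2)/2}\,e^{(a+t)x}\,\frac{G(x+t)}{G(x-a)}.\tag{8}$$

By Lemma 4, the second eigenvalue of $\mathcal P_2$ is at most $e^{-h/2}$. By Lemma 5, the $k$-th eigenvalue of $\mathcal P_1$ is $1-\Lambda_kh/2+o(h)$. For small $h$, the second eigenvalue $\mu$ of $\mathcal P$ is therefore that of $\mathcal P_1$, and the third is at most $e^{-h/2}<\mu$. Also,
$$\frac{1-\mu}{1-e^{-h/2}}<\rho,\qquad\mu=e^{-(1-s_0^2)h/2}\quad\text{with}\quad0<s_0<\tfrac12-\gamma,$$
because $s_0\to\sqrt{1-\Lambda_2}$ as $h\to0$.

Fix such an $h$, and fix $s_1\in(s_0,\frac12-\gamma)$. From now on constants may depend on these choices, but not on $\ell$ or $\varepsilon$. We have $D(\sigma,x)\asymp e^{-ax}$, so the claims about the gap, the eigenvalue ratio and $r_D$ follow.

The eigenfunction $\phi$ for $\mu$ depends only on $\sigma$ and does not depend on $\ell$. It is $\pi$-orthogonal to every function of $x$ alone. Normalize it by $\max\phi=\max|\phi|=1$.

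*Step 2: the perturbation.* For $0<\tau\le1\le M$ and $\ell\ge2M+1$, set
$$\xi(\sigma,x)=(2\phi(\sigma)-1)_+\,\big(1-|x-M|/\tau\big)_+,\qquad U=\{\xi>0\}.$$
Constants are independent of $\tau$ and $M$ until these parameters are fixed. In the rest of this proof, a prime denotes evaluation at $\omega'$. The perturbed kernel is $ke^{-\varepsilon(\xi-\xi')^2}$.

By (2), for small $\varepsilon$ the perturbed second eigenvalue $\tilde\mu$ is simple and has distance at least $c$ from $\operatorname{spec}\mathcal P\setminus\{\mu\}$. It can be written as
$$\tilde\mu=e^{-(1-s^2)h/2},\qquad s_0/2\le s\le s_1 .$$
Its eigenfunction satisfies $(\mathcal P-\tilde\mu)\tilde\phi=\mathcal B\tilde\phi$, where
$$\mathcal Bu(\omega)=\frac1{D(\omega)}\int k\,\big(1-e^{-\varepsilon(\xi-\xi')^2}\big)(u'-\tilde\mu u)\,d\nu(\omega').$$
The operator $\mathcal B$ is self-adjoint on $L^2(\pi)$, with norm at most $2\varepsilon$.

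The integrand vanishes unless $x$ or $x'$ is within distance one of $M$. The transition density of $\mathcal P_2$ is at most $Ce^{-3|x-x'|}$. Consequently,
$$|u|\le e^{|x-M|}\ \Longrightarrow\ |\mathcal Bu|\le C\varepsilon e^{-|x-M|}\ \Longrightarrow\ \|\mathcal Bu\|_\pi\le C\varepsilon e^{-aM}.\tag{9}$$

Write $\tilde\phi=t\phi+\psi$ with $\psi\perp_\pi\phi$. Projecting the eigenvalue equation onto $\phi^\perp$ gives
$$\|\psi\|_\pi\le C|t|\,\|\mathcal B\phi\|_\pi+C\varepsilon\|\psi\|_\pi.$$
For small $\varepsilon$ we thus have $t\ne0$. Taking $t=1$ and using (9),
$$\|\psi\|_\pi\le C\varepsilon e^{-aM}.\tag{10}$$

*Step 3: an exponential test function.* Let $w=e^{(1+s)a(x-M)}$ and $g=(\mathcal P-\tilde\mu)w$. By (8),
$$g=\tilde\mu w\Big(\frac{G(x+sa)}{G(x-a)}-1\Big),\qquad|g|\le Cw\,\big(e^{-x}+e^{-(\ell-x)}\big).\tag{11}$$
Self-adjointness gives
$$\langle\tilde\phi,g\rangle_\pi=\langle\tilde\phi,\mathcal Bw\rangle_\pi.\tag{12}$$

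We bound the right side from below. Put $Z=\int\xi^2d\pi\asymp\tau e^{-2aM}$. We have
$$\langle\phi,\mathcal Bw\rangle_\pi=\iint k\,\big(1-e^{-\varepsilon(\xi-\xi')^2}\big)\,\phi\,(w'-\tilde\mu w)\,d\nu\,d\nu',$$
and
$$\big|1-e^{-\varepsilon(\xi-\xi')^2}-\varepsilon(\xi^2+\xi'^2)\big|\le2\varepsilon\xi\xi'+\varepsilon^2(\xi^2+\xi'^2).$$
Since $\mathcal P(\phi w)=\mu\phi\,\mathcal Pw$, the term $\varepsilon(\xi^2+\xi'^2)$ contributes exactly
$$\varepsilon\langle\xi^2\phi,g\rangle_\pi+\varepsilon\mu\big\langle\xi^2\phi,\ (1-\tilde\mu^2)w-\tilde\mu g\big\rangle_\pi .$$
On $U$ we have $\phi\ge\frac12$, $w\asymp1$ and $|g|\le Ce^{-M}$. This contribution is therefore at least $\varepsilon Z(c-Ce^{-M})$.

The two error terms contribute at most
$$C\varepsilon\,\nu(U)^2\le C\varepsilon\tau Z\qquad\text{and}\qquad 2\varepsilon^2\langle\xi^2,w+\mathcal Pw\rangle_\pi\le C\varepsilon^2Z.$$
Finally, $|\langle\psi,\mathcal Bw\rangle_\pi|\le C\varepsilon^2Z/\tau$ by (9) and (10). Altogether,
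$$\langle\tilde\phi,\mathcal Bw\rangle_\pi\ge\varepsilon Z\big(c-Ce^{-M}-C\tau-C\varepsilon/\tau\big).$$
Fix a small $\tau$, and then a small upper bound on $\varepsilon$. By (12), there is $c_1>0$ such that for all large $M$,
$$\langle\tilde\phi,g\rangle_\pi\ge c_1\varepsilon e^{-2aM}.\tag{13}$$

*Step 4: the tail carries the error.* Split $g=g_0+g_1$, where $g_0=g\,1_{\{x\le\ell/2\}}$. Both parts depend on $x$ only, so both are $\pi$-orthogonal to $\phi$. From (11),
$$\|g_0\|_\pi\le Ce^{-(1+s)aM},\qquad \|Dg_1\|_\nu^2\le C\int_{\ell/2}^\ell e^{-(1-2s)ax-2(\ell-x)}dx\le Ce^{-(1-2s)T}.$$
By (10),
$$|\langle\tilde\phi,g_0\rangle_\pi|=|\langle\psi,g_0\rangle_\pi|\le C\varepsilon e^{-(2+s_0/2)aM}.$$
Fix $M$ so large that this is at most half the right side of (13). Then, for every real $t$,
$$c\,\varepsilon\le\langle\tilde\phi,g_1\rangle_\pi=\langle\tilde\phi-t\phi,Dg_1\rangle_\nu\le Ce^{-(1/2-s_1)T}\|\tilde\phi-t\phi\|_\nu .$$
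This bounds from below the component of $\tilde\phi$ that is $\nu$-orthogonal to $\phi$. For the parallel component, we use $\|\phi\|_\nu\ge c$ and
$$|\langle\tilde\phi,\phi\rangle_\nu|\le\|\tilde\phi\|_\pi\Big(\int D^{-1}d\nu\Big)^{1/2}\le C\sqrt T .$$
The tangent of the angle in $L^2(\nu)$ is thus at least $c\varepsilon T^{-1/2}e^{(1/2-s_1)T}\ge c'\varepsilon e^{\gamma T}$. This proves (7). □

**Example 1 (Uniform and exponential sources)** For $S_1\sim\mathcal U(-\sqrt3,\sqrt3)$, we have $\Lambda_2=\pi^2/12$ and $\Lambda_3=\pi^2/3$. Theorem 2 applies with every positive
$$\gamma<\tfrac12-\sqrt{1-\pi^2/12}\approx0.0787 .$$
Keep $h$, $\eta$ and $\mathcal E$ fixed, and let $N\to\infty$ and then $T\to\infty$. The angle tends to $\pi/2$, however small $\eta$ is, although $\delta_2\ge\delta$ throughout.

**Example 2 (Every ratio occurs)** For $-1\le\alpha\le1$, consider the density proportional to $e^{\alpha|\sigma|}$ on $[-1,1]$. Its variance $V_\alpha$ increases from $V_{-1}=\frac{2e-5}{e-1}>\frac14$ to $V_1=\frac{e-2}{e-1}<\frac12$. Rescaling to unit variance multiplies the Neumann eigenvalues by $V_\alpha$.

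Before rescaling, the eigenvalue equation on $(0,1)$ is $u''+2\alpha u'=-\Lambda u$. The second eigenfunction is odd and the third is even. The even problem gives, after rescaling, $\Lambda_3=V_\alpha(\alpha^2+\pi^2)>1$.

For $\alpha=1$, the odd eigenfunction is $\sigma e^{-\sigma}$ on $(0,1)$, so $\Lambda_2=V_1<\frac12$. For $\alpha=-1$, it is $e^\sigma\sin k\sigma$, where $\tan k=-k$ and $2<k<\pi$. Then $\Lambda_2=V_{-1}(1+k^2)>1$. By the min–max principle, $\Lambda_2$ is continuous in $\alpha$. It therefore takes every value in $(\frac34,1)$.

**Corollary 1** *Fix $n\ge2$, $j\ge2$, $0<\rho<1$ and $\gamma\ge0$. Theorem 1 holds for every $\delta$ with $r_D^\gamma$ in place of $r_D^{\gamma(\rho)}$ if and only if $\gamma\ge\gamma(\rho)$. In particular, $r_D$ can be omitted if and only if $\rho\le3/4$.*

*Proof* Sufficiency is Theorem 1. Suppose $\gamma<\gamma(\rho)$. By Example 2, we can choose $S_1$, $\rho'$ and $\gamma'$ with
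$$\tfrac34<\Lambda_2<\rho'<\rho,\qquad\gamma<\gamma'<\gamma(\Lambda_2).$$
Apply Theorem 2 with $\rho'$, $\gamma'$ and $\eta=\eta_0e^{-T}$. The right side of (7) tends to zero as $T\to\infty$, so half of it is a lower bound for the sine. This contradicts (4) with exponent $\gamma$ for $n=j=2$.

For larger $j$, add $j-2$ clusters, each consisting of $\lceil\min_id_i\rceil$ coincident points with $\xi=0$. Move them far from the sample and from each other. In the limit, each cluster adds one eigenvalue $0$ to both Laplacians, and its remaining eigenvalues equal $1$. The simple second eigenvalues become the $j$-th ones, their eigenvectors are extended by zero, and $r_D$ changes by a factor of at most two. By continuity, the contradiction persists at large finite distances, with $\delta/2$ in place of $\delta$.

For larger $n$, embed the points and the measures isometrically in $\mathbb R^n$. □

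### 4.2 Growing dimension

The next example shows that, for every $\rho$, the exponent in (6) is optimal among bounds whose constant does not depend on $n$. It is a deterministic configuration.

**Example 3** Let $h=1$ and fix a small rational $b>0$. Take a large integer $m$ with $bm^2$ an integer, and let $e_0,\dots,e_{bm^2}$ be an orthonormal basis. Place $m$ points at each of $\pm te_0$, and one point at each $Re_k$ with $k\ge1$, where
$$e^{-2t^2}=b,\qquad e^{-(R^2+t^2)/2}=1/m .$$
The degrees are $m(1+2b)$ in the two clusters and $3+\sqrt b+o(1)$ elsewhere. Hence $r_D\asymp m$.

Decomposing by symmetry, the eigenvalues of $P$ are, up to $o(1)$,
$$1,\qquad\frac{1-b}{1+2b},\qquad1-\frac b{1+2b}-\frac2{3+\sqrt b},\qquad\frac1{3+\sqrt b},\qquad0,$$
and the first two are simple. Thus $\lambda_2=3b/(1+2b)$ and $\lambda_3\ge\frac12$. For small $b$, we have $\lambda_2\le\rho\lambda_3$, and $\delta_2$ is bounded below uniformly in $m$. The vector $\phi_2$ takes the values $1,-1,0$ on the three groups.

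Use (3) with $\xi=1$ at $te_0$ and $\xi=0$ elsewhere. For small $\varepsilon$, the eigenvalue $\tilde\lambda_2$ is simple by (2). By permutation symmetry, $\tilde\phi_2$ takes constant values $u_+,u_-,v$ on the three groups. The eigenvalue equation at $Re_k$ and the relation $\sum_i\tilde d_i\tilde\phi_2(i)=0$ give
$$e^{-\varepsilon}u_++u_-=O(|v|),\qquad(1+2be^{-\varepsilon})u_++(1+b+be^{-\varepsilon})u_-=O(|v|),$$
uniformly in $m$ and $\varepsilon$. Eliminating $u_-$ yields $(1-e^{-\varepsilon})(1+be^{-\varepsilon})u_+=O(|v|)$. Therefore $|v|\ge c\varepsilon\max|u_\pm|$, and
$$\tan\angle(\phi_2,\tilde\phi_2)\ge\frac{\sqrt{bm^2}\,|v|}{\sqrt{2m}\,\max|u_\pm|}\ge c\,\varepsilon\,r_D^{1/2}.$$
Taking $\varepsilon=1/m$ rules out every exponent below $1/2$.

## 5 Discussion

In fixed dimension, the optimal power of the degree ratio in the comparison theorem of [12] is determined by the ratio $\lambda_j/\lambda_{j+1}$. Up to the value $3/4$, no power is needed. Above it, changing the covariances on one small patch can produce a large error in a low-density tail. The angle in the degree-weighted inner product remains $O(\eta/h)$ in these examples, which supports the practice of discarding or down-weighting outliers.

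Our sharpness statement concerns the exponent of $r_D$. We have not optimized the dependence of the constant on $n$, $j$ and $\delta$. In particular, Theorem 1 does not provide a numerical certificate for the large-distortion experiment in [12, Remark 6].

## Appendix

In Proposition 1 and Lemmas 1–3, we rescale so that $h=1$ and write $r_{ik}=|\omega_i-\omega_k|$. A *cell* is a half-open unit cube of the integer grid. For $B\subseteq\mathbb R^n$, the matrix $1_B$ is the diagonal projection onto the indices with $\omega_i\in B$.

We use the block form of Schur's test: if $\|1_QX1_{Q'}\|\le be^{-\theta\operatorname{dist}(Q,Q')}$ for all cells $Q,Q'$, then $\|X\|\le C(n,\theta)\,b$.

**Proposition 1** *Let $0<s\le\frac12$, $\kappa>0$ and $1\le j<N$, and let $F_s$ be as in (5). If $z\in\mathbb C$ satisfies*
$$|z|\ge F_s(\mu_{j+1})+\kappa,\qquad\operatorname{dist}(z,\operatorname{spec}P)\ge\kappa,$$
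*then $\|(z-K_s)^{-1}\|\le C(n,j,s,\kappa)$.*

*Proof* By uniform continuity, choose $\theta=\theta(s,\kappa)>0$ so that $m=\min\{1,\mu_{j+1}+\theta\}$ satisfies $F_s(m)\le F_s(\mu_{j+1})+\kappa/2$. Let $B$ be given by Lemma 2, so that $\|1_BK_01_B\|\le m$. For $t\in\{0,s\}$, put
$$R_t=(z-1_BK_t1_B)^{-1},\qquad V_t=K_t-1_BK_t1_B,\qquad X_t=R_tV_t .$$
Lemma 3 gives $\|R_s\|\le C$, and $R_0$ exists by similarity. The complement of $B$ consists of boundedly many cells, so $\|V_t\|_F\le C$ by Lemma 1. Hence $\|X_s\|_F\le C$.

We have $z-K_t=R_t^{-1}(I-X_t)$. Since $K_0$ is symmetric,
$$\|(I-X_0)^{-1}\|=\|I+(z-K_0)^{-1}V_0\|\le C.$$
The matrix $X_s=D^{-s}X_0D^s$ has the same eigenvalues $\zeta_l$ as $X_0$. They satisfy $|1-\zeta_l|\ge c$, and therefore $|(1-\zeta_l)e^{\zeta_l}|\ge e^{-C|\zeta_l|^2}$. Schur's inequality gives $\sum_l|\zeta_l|^2\le\|X_s\|_F^2\le C$.

We conclude with the finite-dimensional form of Carleman's inequality [5]. Let $\varsigma_1\ge\dots\ge\varsigma_N$ be the singular values of $I-X_s$. Applying $y\le e^{y-1}$ to $\varsigma_1^2,\dots,\varsigma_{N-1}^2$ gives
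$$|\det(I-X_s)|^2\le\varsigma_N^2\exp\big(1-2\operatorname{Re}\operatorname{tr}X_s+\|X_s\|_F^2\big).$$
It follows that
$$\varsigma_N^2\ge e^{-1-\|X_s\|_F^2}\prod_l|(1-\zeta_l)e^{\zeta_l}|^2\ge c .$$
Thus $(z-K_s)^{-1}=(I-X_s)^{-1}R_s$ is bounded as claimed. □

The next lemma uses a covering argument familiar from kernel regression [9].

**Lemma 1** *For $0\le s\le\frac12$, let $(H_s)_{ik}=(K_s)_{ik}e^{2r_{ik}}$. There is $C=C(n)$ such that, for every cell $Q$ and every index $i$,*
$$\sum_{\omega_k\in Q}\frac1{d_k}\le C,\qquad\|H_s\|+\|1_QH_s\|_F+\|H_s1_Q\|_F\le C,\qquad\sum_k(H_s)_{ik}^2\le\frac C{d_i}.$$
*The same bounds hold for $K_s\le H_s$.*

*Proof* If $Q$ contains $m$ points, each has degree at least $me^{-n/2}$. This proves the first bound. Summing it over cells gives $\sum_kP_{ki}=\sum_kW_{ik}/d_k\le C$.

Next, $(K_s)_{ik}=P_{ik}^{1/2+s}P_{ki}^{1/2-s}$. Hence $(K_s)_{ik}^2$ is at most $P_{ik}^2+P_{ki}^2$, and also at most $P_{ik}(P_{ik}+P_{ki})$. In addition,
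$$P_{ik}e^{4r_{ik}}\le Ce^{-2r_{ik}}/d_i .$$
Together with $\sum_k(P_{ik}+P_{ki})\le C$, this proves the third bound. It also gives
$$\sum_{\omega_i\in Q,\ \omega_k\in Q'}P_{ik}^2e^{4r_{ik}}\le Ce^{-2\operatorname{dist}(Q,Q')}\sum_{\omega_i\in Q}\frac1{d_i}.$$
Adding the same estimate with $Q$ and $Q'$ exchanged, we get $\|1_QH_s1_{Q'}\|_F\le Ce^{-\operatorname{dist}(Q,Q')}$. The second bound follows by summation and Schur's test. □

The following is a uniform, finite analogue of Persson's description of the essential spectrum [13].

**Lemma 2** *For each $\theta>0$, there is a set $B$ whose complement is a union of at most $C(n,j,\theta)$ cells, such that $\|1_BK_01_B\|\le\mu_{j+1}+\theta$.*

*Proof* By Lemma 1, choose $b=b(n,\theta)\ge1$ with $\sqrt n\,\|H_0\|/b\le\theta/2$. Call a half-open, axis-parallel cube $U$ of side $b$ *heavy* if $\|1_UK_01_U\|>\mu_{j+1}+\theta/2$.

Suppose that $j+1$ heavy cubes have mutual distances at least $b$. Consider the principal submatrix of $K_0$ on their union. It differs from its block-diagonal part by a nonnegative matrix bounded by $H_0/b$, hence of norm at most $\theta/2$. It therefore has $j+1$ eigenvalues larger than $\mu_{j+1}$, contrary to interlacing.

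A maximal family of heavy cubes with mutual distances at least $b$ thus has at most $j$ members. Every heavy cube is within distance $b$ of one of them. So all heavy cubes are covered by $C(n,j,\theta)$ cells. Let $B$ be the complement of these cells.

Tile $\mathbb R^n$ by cubes $U$ of side $b$, with a uniformly random shift. The points $\omega_i$ and $\omega_k$ lie in different tiles with probability at most $\sqrt n\,r_{ik}/b$. Hence
$$1_BK_01_B\le\mathbb E\sum_U1_{B\cap U}K_01_{B\cap U}+\frac{\sqrt n}bH_0 .$$
No tile meeting $B$ is heavy, so each block-diagonal sum has norm at most $\mu_{j+1}+\theta/2$. The claim follows. □

**Lemma 3** *Let $0<s\le\frac12$, $0<m\le1$ and $\kappa>0$. If $\|1_BK_01_B\|\le m$ and $|z|\ge F_s(m)+\kappa$, then*
$$\|(z-1_BK_s1_B)^{-1}\|\le C(n,s,\kappa).$$

*Proof* Put $q=2/(1-s)$, $\gamma=\frac12-s$ and $\|f\|_q^q=\sum_id_i|f_i|^q$. For $0\le\theta\le1$, let $(P_\theta)_{ik}=(1_BP1_B)_{ik}\,e^{\theta r_{ik}}$.

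*Step 1: an inequality of Stroock–Varopoulos type.* We claim that, for $f\ge0$,
$$\sum_id_if_i^{q-1}(P_\theta f)_i\le\big(F_s(m)+C\theta\big)\|f\|_q^q.\tag{14}$$
Assume $\|f\|_q=1$ and put $u=1_Bf^{q/2}$, so that $\sum_id_iu_i^2\le1$. The left side equals $\sum_{i,k}W_{ik}e^{\theta r_{ik}}u_i^{1+s}u_k^{1-s}$. Only pairs with $u_iu_k>0$ contribute. For these, put $t_{ik}=\log(u_i/u_k)$. Then
$$\sum W_{ik}u_iu_k\le m,\qquad\sum W_{ik}u_iu_k\cosh t_{ik}\le1 .$$

The function $y\mapsto\cosh(s\operatorname{arcosh}y)$ equals $1$ at $y=1$. Its derivative at $y=\cosh t$ is $s\sinh(st)/\sinh t$, which is decreasing in $t>0$ and lies in $(0,s^2]$. The function is thus concave, and its tangent $\alpha+\beta y$ at $y=1/m$ has $\alpha,\beta\ge0$. By symmetry of $W$,
$$\sum W_{ik}u_i^{1+s}u_k^{1-s}=\sum W_{ik}u_iu_k\cosh(st_{ik})\le\alpha m+\beta=F_s(m).$$
This proves (14) for $\theta=0$. For general $\theta$, use $e^{\theta r}-1\le\theta e^r$ and Hölder's inequality:
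$$\sum W_{ik}e^{r_{ik}}u_i^{1+s}u_k^{1-s}\le\Big(\sum W_{ik}u_i^2\Big)^s\Big(\sum W_{ik}e^{2r_{ik}}u_iu_k\Big)^{1-s}\le\|H_0\|^{1-s}.$$

Fix $\theta>0$ with $C\theta\le\kappa/2$, and put $t=F_s(m)+\kappa$. Applying (14) to a Perron vector shows that $P_\theta$ has spectral radius at most $t-\kappa/2$. Hence $\Gamma=(t-P_\theta)^{-1}$ is nonnegative. Applying (14) to $f=\Gamma|v|$ and using Hölder's inequality gives
$$\|\Gamma v\|_q\le(2/\kappa)\|v\|_q.\tag{15}$$

*Step 2: comparison with the Euclidean norm.* We have $d_i^{2\gamma}f_i^2=(d_i|f_i|^q)^{1-s}d_i^{-s}$. Hölder's inequality and Lemma 1 therefore give, for every cell $Q$,
$$\|1_QD^\gamma f\|\le C\|f\|_q.\tag{16}$$
For a vector $y$, put $v=H_s|y|$. By Lemma 1, $\|v\|\le C\|y\|$ and $d_i^{1/2}v_i\le C\|y\|$. Since $P_\theta D^{-\gamma}\le D^{-\gamma}H_s$ and $1-\gamma q=q/2-1$,
$$\|P_\theta D^{-\gamma}y\|_q^q\le\sum_iv_i^2\big(d_i^{1/2}v_i\big)^{q-2}\le C\|y\|^q.\tag{17}$$
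Combining (15)–(17), we obtain $\|1_QD^\gamma\Gamma P_\theta D^{-\gamma}\|\le C$ for every cell $Q$.

*Step 3: summation over cells.* We use the exponential weights as in [7]. The Neumann series gives
$$(z-1_BK_s1_B)^{-1}=z^{-1}(I+X),\qquad X=\sum_{l\ge1}z^{-l}D^\gamma P_0^lD^{-\gamma}.$$
The triangle inequality along paths shows that $(P_0^l)_{ik}\le e^{-\theta r_{ik}}(P_\theta^l)_{ik}$. Since $|z|\ge t$,
$$|X_{ik}|\le e^{-\theta r_{ik}}\big(D^\gamma\Gamma P_\theta D^{-\gamma}\big)_{ik}.$$
Hence $\|1_QX1_{Q'}\|\le Ce^{-\theta\operatorname{dist}(Q,Q')}$. Schur's test and $|z|\ge\kappa$ finish the proof. □

The last two lemmas concern the operators in the proof of Theorem 2. The first uses a comparison of derivatives in the spirit of Chen and Wang [6].

**Lemma 4** *If $0<a\le\frac1{10}$ and $\ell\ge3$, the second eigenvalue of $\mathcal P_2$ is at most $e^{-a^2/2}$.*

*Proof* Let $f=\log G$. We first show that $f''+af'\le0$ on $[-a,\ell]$. We have
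$$G^2(f''+af')=G(G''+aG')-(G')^2$$
and
$$(G''+aG')(y)=(a-y)\varphi(y)-(\ell-y+a)\varphi(\ell-y).$$
The claim is immediate on $[a,\ell]$. For $|y|\le a$, we have $G(G''+aG')\le2a\varphi(0)<0.08$. On the same interval, $G'\ge\varphi(0.1)-\varphi(2.9)>0.39$, so $(G')^2>0.15$.

Differentiate (8) with $t=0$, and use $1+y\le e^y$. For $0\le x\le\ell$,
$$\frac{(\mathcal P_2e^{ax})'}{ae^{-a^2/2}e^{ax}}=e^{f(x)-f(x-a)}\Big(1+\frac{f'(x)-f'(x-a)}a\Big)\le\exp\Big(\frac1a\int_{x-a}^x(af'+f'')\Big)\le1 .$$

Let $u$ be a nonconstant eigenfunction with eigenvalue $\mu>0$. It is smooth. Scale it so that $\max|u'|/(ae^{ax})=1$, which gives $|u(y)-u(z)|\le|e^{ay}-e^{az}|$. If $Y_1,Y_2$ are independent with law $\mathcal P_2(x,\cdot)$, differentiation of the transition density gives
$$(\mathcal P_2u)'(x)=\tfrac12\,\mathbb E\big[(Y_1-Y_2)(u(Y_1)-u(Y_2))\big].$$
The same identity holds for $e^{ax}$. Therefore $\mu|u'|\le(\mathcal P_2e^{ax})'\le e^{-a^2/2}ae^{ax}$, and so $\mu\le e^{-a^2/2}$. □

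The final lemma is a standard nonlocal-to-local limit, compare [4]. We include a proof for the form needed here.

**Lemma 5** *For each fixed $k$, the $k$-th largest eigenvalue of $\mathcal P_1$ is $1-\Lambda_kh/2+o(h)$ as $h\to0$.*

*Proof* Let $\varphi_h$ be the centered normal density of variance $h$. Write the eigenvalue as $1-\Lambda_k(h)h/2$. Then $\Lambda_k(h)$ is the $k$-th min–max value of $E_h/m_h$, where
$$E_h(u)=\frac1h\iint_{J^2}\varphi_h(x-y)(u(x)-u(y))^2p(x)p(y)\,dx\,dy,\qquad m_h(u)=\int_Ju^2p\,(\varphi_h*p).$$
For $u\in C^1(J)$, dominated convergence gives $E_h(u)\to\int(u')^2p^2$ and $m_h(u)\to\int u^2p^2$. Testing on the span of the first $k$ Neumann eigenfunctions yields $\limsup\Lambda_k(h)\le\Lambda_k$.

Conversely, suppose that $E_h(u_h)+m_h(u_h)$ is bounded. For small $h$, the form $m_h$ is uniformly comparable to the squared $L^2$ norm. Partition $J$ into equal intervals of length between $\sqrt h$ and $2\sqrt h$. Let $\bar u_h$ interpolate the averages of $u_h$ linearly between the midpoints, and be constant on the two end pieces. On equal or adjacent intervals, $\varphi_h(x-y)\ge c/\sqrt h$. Jensen's inequality then gives
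$$\|\bar u_h'\|_{L^2}^2\le CE_h(u_h),\qquad\|u_h-\bar u_h\|_{L^2}^2\le ChE_h(u_h).$$
A subsequence of $u_h$ therefore converges in $L^2$ to some $u\in H^1(J)$, and $m_h(u_h)\to\int u^2p^2$.

On compact subsets of $\operatorname{int}J\times\mathbb R$, the quotients $(u_h(x+\sqrt hz)-u_h(x))/\sqrt h$ are bounded in $L^2$ and converge in distributions to $zu'(x)$. Weak lower semicontinuity gives $\liminf E_h(u_h)\ge\int(u')^2p^2$.

Apply this to the first $k$ eigenfunctions of $\mathcal P_1$, chosen orthonormal for $m_h$, along a sequence realizing $\liminf\Lambda_k(h)$. Their limits are orthonormal in $L^2(p^2)$. On their span, the limiting Rayleigh quotient is at most $\liminf\Lambda_k(h)$. Hence $\Lambda_k\le\liminf\Lambda_k(h)$. □
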